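# On the Complexity of Maximum Clique Algorithms: branch and bound with any coloring heuristic needs $\Omega(9^{n/13})$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Many exact algorithms for the Maximum Clique Problem (MCP) branch on vertices and discard subproblems by a coloring bound. Lavnikevich proved that their worst case running time is $\Omega(2^{0.2n})$, whatever coloring heuristic is used.

We raise this bound to $\Omega(9^{n/13})$, where $9^{1/13}>2^{0.2438}$. The hard graphs are explicit, and the bound is exact on them. Up to a constant factor it holds for every vertex branching rule, even if the coloring bound is replaced by the Lovász theta function. We also show that with best possible heuristics $2^{0.34n}$ recursive calls suffice for every graph.

## 1. Introduction

A *branch and bound* algorithm for MCP extends a current clique by vertices taken from a candidate set. It abandons a subproblem when an upper bound shows that the best known clique cannot be improved there. The usual upper bound is the number of colors in a coloring of the candidates.

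A lower bound for one such algorithm may exploit a weakness of its vertex order or of its coloring routine. A lower bound for the *whole class* must hold even when all these choices are made in the best way and at no cost. This paper deals with bounds of the second kind.

Let $T(n)$ be the number of recursive calls which the best choices need on the worst graph of order $n$. The bound of Lavnikevich [11] is $T(n)=\Omega(2^{n/5})$, with base $1.1486\ldots$ We prove

$$9^{\lfloor n/13\rfloor}\le T(n)\le 2^{0.34n}.$$

The lower bound, with base $1.1841\ldots$, is our main result (Proposition 6.2). The upper bound (Proposition 7.3) limits any further improvement for the whole class. We do not determine the exact growth rate of $T(n)$.

## 2. Notations and Definitions

Graphs are finite and simple. We write $\omega(G)$, $\alpha(G)$ and $\chi(G)$ for the clique, stability and chromatic numbers, $\overline G$ for the complement, and $G[P]$ for the subgraph induced by $P$. The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$, and $N(A)$ is the union of the sets $N(v)$, $v\in A$. The *join* $G_1+G_2$ is the disjoint union together with all edges between $G_1$ and $G_2$.

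Let $\overline\vartheta(G)$ be the Lovász theta function of $\overline G$. We need only the following known facts [10, 12].

**Proposition 2.1.** *We have $\omega\le\overline\vartheta\le\chi_f\le\chi$, where $\chi_f$ is the fractional chromatic number. Each of $\omega,\overline\vartheta,\chi$ is additive under joins and does not increase on passing to a subgraph. Finally, $\overline\vartheta(C_5)=\sqrt5$.*

A *node* of $G$ is a pair $(Q,P)$, where $Q$ is a clique and $P$ is a set of vertices outside $Q$, each adjacent to all of $Q$. *Branching* on $v\in P$ produces the *inclusion child* $(Q+v,P\cap N(v))$ and the *exclusion child* $(Q,P-v)$. A *branching tree* is a binary tree built by this operation, with an arbitrary choice of $v$ at each inner node. Its root is $(\emptyset,V(G))$ unless another root is named.

A node is *$\chi$-closed*, respectively *$\vartheta$-closed*, if

$$|Q|+\chi(G[P])\le\omega(G),\qquad\text{respectively}\qquad |Q|+\lfloor\overline\vartheta(G[P])\rfloor\le\omega(G).$$

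Let $T(G)$ be the least number of leaves of a branching tree whose leaves are all $\chi$-closed. Define $T_\vartheta(G)$ in the same way with $\vartheta$-closed leaves. Such trees exist, since we may branch until $P=\emptyset$. Proposition 6.1 will show that $T(n)$ is the maximum of $T(G)$ over graphs of order $n$.

## 3. Maximum Clique Algorithm Complexity

We list the results with which our bounds should be compared.

$O(2^{n/3})$. Tarjan and Trojanowski (1977) [16] obtained this running time by branching combined with reduction rules.

$O(2^{n/4})$ and $1.1996^n n^{O(1)}$. The first bound is given in a report of Robson (2001) [15]. The second is due to Xiao and Nagamochi (2017) [17] and needs only polynomial space. These algorithms lie outside the class studied here.

$2^{\Omega(n)}$. Chvátal (1977) [5] proved an exponential lower bound for a system of recursive proofs of the stability number, on random graphs with linearly many edges.

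$n^{\Omega(k)}$. Atserias et al. (2021) [1] proved this bound for regular resolution proofs that a suitable random graph has no $k$-clique, $k\ll n^{1/4}$. It applies to several practical algorithms.

$\Omega(2^{0.2n})$. Lavnikevich (2013) [11] proved this bound for the class of coloring-based algorithms, using joins of 5-cycles. Hard instances for this class were later studied by Campos, Carmo and Nogueira [4]. We know of no earlier bound with a larger base that is valid for the whole class.

We take the algorithm scheme and the use of joins from [11]. In place of $C_5$ we use the complement of the 13-vertex Ramsey graph of Greenwood and Gleason [7]. Its large chromatic gap $\chi-\omega=3$ is well known; see Gyárfás, Sebő and Trotignon [8]. Our task is to show that each copy multiplies the number of leaves by nine, however the algorithm moves between the copies. We count leaves by weights, a standard device related to the game of Pudlák and Impagliazzo [14].

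## 4. The Join Graph

We need three elementary properties of branching trees.

**Proposition 4.1.** $T(G_1+G_2)\le T(G_1)\,T(G_2)$.

**Proof.** Follow an optimal tree of $G_1$, and at each of its leaves follow an optimal tree of $G_2$. The resulting leaves are $\chi$-closed because $\omega$ and $\chi$ are additive. ∎

**Proposition 4.2.** $T(G)\le T(G-v)+T(G[N(v)])$ *for every vertex $v$.*

**Proof.** Branch on $v$ and attach optimal trees of the two graphs. Their leaves are $\chi$-closed in $G$, since $\omega(G-v)\le\omega(G)$ and $1+\omega(G[N(v)])\le\omega(G)$. ∎

**Proposition 4.3.** *If $F$ is a subgraph of $G$ and $\omega(F)=\omega(G)$, then $T(F)\le T(G)$ and $T_\vartheta(F)\le T_\vartheta(G)$.*

**Proof.** Descend an optimal tree of $G$, keeping with its node $(Q,P)$ a node $(Q,P')$ of $F$ with $P'\subseteq P$. If the branching vertex belongs to $P'$, branch on it in $F$ too. Otherwise pass to the exclusion child only. This gives a tree of $F$ with no more leaves. They are closed because $F[P']$ is a subgraph of $G[P]$. ∎

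## 5. The Ramsey graph on 13 vertices

Let $R$ have vertex set $\mathbb Z_{13}$, with $x,y$ adjacent when $x-y\in\{1,5,8,12\}$. In this section adjacency and neighborhoods refer to $R$, and $e(S)$ is the number of edges of $R[S]$.

The maps $x\mapsto ax+b$ with $a\in\{\pm1,\pm5\}$ are automorphisms. They act transitively on vertices and on edges. The set $N(0)$ is stable, so $R$ has no triangle.

Put $L_v=R-N[v]$. All these graphs are isomorphic to $L=L_0$, which consists of

$$\text{the cycle }(2,3,11,10)\quad\text{and the paths }(3,4,9,10),\ (2,7,6,11).$$

Multiplication by 5 permutes cyclically the vertices $2,10,11,3$ of degree three, and also the vertices $4,7,9,6$ of degree two. The graph $L-N[3]$ consists of two disjoint edges, and $L-N[4]$ is the 5-cycle $(2,10,11,6,7)$. Hence every maximal stable set has three vertices in $L$ and four vertices in $R$.

**Proposition 5.1.** *(a) For every $u\in V(L)$, the graph $L-u$ contains an induced $C_5\cup K_1$.*

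*(b) If $X\subseteq V(L)$, $|X|\le3$ and $e(X)\le1$, then $\alpha(L-X)=3$.*

**Proof.** (a) The vertex $u$ has a neighbor $y$ of degree two in $L$. Take $y$ and the 5-cycle $L-N[y]$.

(b) The only triangle-free graph with at least five vertices and $\alpha\le2$ is $C_5$. Suppose that $L-X$ is a 5-cycle. It contains a vertex of degree two in $L$, which we may take to be 4. Then it contains the path $(3,4,9,10)$ and one of $2,11$. So $X$ is $\{6,7,11\}$ or $\{2,6,7\}$, and $e(X)=2$, a contradiction. ∎

**Proposition 5.2.** *Let $S\subseteq V(R)$ and $|S|\le4$. Then $\alpha(R-S)=4$. If also $e(S)\le1$, then $R-S$ contains an induced $C_5\cup2K_1$.*

**Proof.** Every triangle-free graph on nine vertices has a stable set of size four [7]. This gives the first statement.

Put $D=N(0)\cup N(4)=\{1,3,5,8,9,12\}$. Then $R-D$ is $C_5\cup2K_1$. It suffices to place $S$ inside an image of $D$ under an automorphism.

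Suppose $e(S)=1$. We may assume that the edge is $\{0,1\}$. The rest of $S$ is a stable set of at most two vertices in $R-N[0]-N[1]$. That graph consists of the path $(4,3,11,10)$ and the isolated vertex 7. Its seven nonadjacent pairs appear in the first three rows of Table 5-1.

Suppose $e(S)=0$. Extend $S$ to a stable set of size four, and translate it so that $0\in S$. At most two of its vertices lie on the 4-cycle of $L$. After multiplication by a power of 5 we may therefore assume $4\in S$. The other two vertices form a nonadjacent pair of the cycle $(2,10,11,6,7)$. These five pairs appear in the last three rows. ∎

**Table 5-1. Images of $D$ which contain $S$**

| Fixed pair | Remaining pair | Image of $D$ |
|---|---|---|
| 0, 1 | {4,10} | $D-8=\{0,1,4,6,8,10\}$ |
| 0, 1 | {3,7}, {3,10}, {7,10} | $5D-5=\{0,1,3,7,9,10\}$ |
| 0, 1 | {4,7}, {4,11}, {7,11} | $6-5D=\{0,1,4,5,7,11\}$ |
| 0, 4 | {2,6}, {6,10} | $D+1=\{0,2,4,6,9,10\}$ |
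| 0, 4 | {2,11}, {7,11} | $D-1=\{0,2,4,7,8,11\}$ |
| 0, 4 | {7,10} | $5D+5=\{0,4,6,7,10,11\}$ |

Now let $M=\overline R$, so that $\omega(M)=4$. In a node $(Q,P)$ of $M$ the set $Q$ is stable in $R$, and including $v$ removes $N[v]$ from $P$. We call the node

- *alive* if $|Q|+\alpha(R[P])=4$;
- *pentagonal* if $|Q|\le2$ and $R[P]$ contains an induced $C_5\cup(2-|Q|)K_1$.

Every pentagonal node is alive. The *weight* $\mu(\sigma)$ of a node $\sigma$ is the least number of alive leaves in a branching tree which is rooted at $\sigma$ and has no pentagonal leaf.

**Proposition 5.3.** *(a) For each branching vertex, the weight of a node is at most the sum of the weights of its children. At a pentagonal node equality holds for some branching vertex.*

*(b) A node which is not alive has weight 0. An alive node which is not pentagonal has weight 1.*

*(c) A pentagonal node has weight at least 2.*

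**Proof.** (a) For the inequality, combine optimal trees of the two children. For the equality, take the first branching of an optimal tree; it exists because the root cannot be a leaf.

(b) Use the one-node tree. In the other direction, every branching at an alive node gives an alive child, so some leaf below it is alive.

(c) Use induction on $|P|$, and choose $v$ with equality in (a). Let $Z$ be the 5-cycle and $J$ the set of isolated vertices in the definition. If $v\notin Z\cup J$, the exclusion child is pentagonal. If $v\in J$, the inclusion child is pentagonal. If $v\in Z$, both children are alive. In each case the two weights sum to at least 2. ∎

**Proposition 5.4.** *The root $(\emptyset,V(M))$ has weight at least 9.*

**Proof.** First, for $X\subseteq V(L_v)$,

$$\mu(\{v\},V(L_v)\setminus X)\ \ge\ \begin{cases}3&\text{if }X=\emptyset,\\ 2&\text{if }|X|=1,\\ 1&\text{if }|X|\le3\text{ and }e(X)\le1.\end{cases}\tag{1}$$

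The last two lines follow from Propositions 5.1 and 5.3. If $X=\emptyset$, the node is pentagonal. For any branching vertex its exclusion child is pentagonal by Proposition 5.1(a). Its inclusion child is alive, since all maximal stable sets of $L$ have size three. So its weight is at least $2+1$.

Put $m(S)=\mu(\emptyset,V(M)\setminus S)$ for $|S|\le4$. By Proposition 5.2, $m(S)\ge1$. If $e(S)\le1$, the node is pentagonal. Then $m(S)\ge2$, and for some $v\notin S$

$$m(S)=\mu(\{v\},V(L_v)\setminus S)+m(S+v).\tag{2}$$

Let $v$ have $j$ neighbors in $S$. Then $e(S+v)=e(S)+j$, and (1) applies with $X=S\setminus N(v)$, of size $|S|-j$. Table 5-2 bounds the two terms of (2) for every possible $j$. Each row uses only the bounds just stated and the rows above it. The last row proves the proposition. ∎

**Table 5-2. Lower bounds for the two terms of (2)**

| $S$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $m(S)\ge$ |
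|---|---|---|---|---|---|
| stable triple | 1+2 | 1+2 | 2+1 | 3+1 | 3 |
| edge | 1+2 | 2+1 | – | – | 3 |
| stable pair | 1+3 | 2+2 | 3+1 | – | 4 |
| one vertex | 2+4 | 3+3 | – | – | 6 |
| empty | 3+6 | – | – | – | 9 |

## 6. The maximum clique algorithm (pseudo-code)

The scheme of [11] is restated below in our notation. HEURISTIC_CLIQUE may return any clique. HEURISTIC_COLORING may return any proper coloring, with its classes and their vertices in any order. Both may use unlimited time and the whole state of the search, so vertex preordering is included.

```
START(G) {
    Qmax = HEURISTIC_CLIQUE(G);
    EXACT_MC(empty set, V(G));
}

EXACT_MC(Q, P) {
    if (P is empty) {
        if (|Q| > |Qmax|) Qmax = Q;
        return;
    }
    (C_1, ..., C_k) = HEURISTIC_COLORING(G[P]);
    while (|Q| + k > |Qmax|) {
        v = last vertex of C_k;
        EXACT_MC(Q + v, P ∩ N(v));
        delete v from P and from C_k;
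        if (C_k is empty) k = k - 1;
    }
}
```

We count all calls of EXACT_MC, including those with empty $P$.

**Proposition 6.1.** *The least number of calls on $G$, over all choices of the two heuristics, equals $T(G)$.*

**Proof.** Suppose that the loop of a call $(Q,P)$ selects $v_1,\dots,v_s$. Represent the call by the path of exclusions from $(Q,P)$ to $(Q,P')$, where $P'=P\setminus\{v_1,\dots,v_s\}$. Its recursive calls are the inclusion children along this path. We obtain a branching tree with one leaf for each call. When the loop ends, the remaining $k$ classes color $G[P']$, and $|Q|+k\le|Q_{max}|\le\omega(G)$. A call with empty $P$ is also $\chi$-closed. So there are at least $T(G)$ calls.

Conversely, take an optimal tree and start with a maximum clique. At a call $(Q,P)$, follow the exclusions $v_1,\dots,v_s$ in the tree to a leaf $(Q,P')$. Return a minimum coloring of $G[P']$ followed by the classes $\{v_s\},\dots,\{v_1\}$. The loop selects an initial segment of $v_1,\dots,v_s$. So there are at most $T(G)$ calls. ∎

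Let $M_q$ be the join of $q\ge1$ copies of $M$. It has order $13q$ and clique number $4q$.

**Proposition 6.2 (main result).** *We have*

$$T(M_q)=9^q,\qquad T_\vartheta(M_q)\ge9^{q-4}.$$

*Consequently, for every $n\ge13$ there is a graph of order $n$ on which*

*(a) EXACT_MC makes at least $9^{\lfloor n/13\rfloor}$ calls, for all choices of the heuristics;*

*(b) every branching tree with $\vartheta$-closed leaves has at least $9^{\lfloor n/13\rfloor-4}$ leaves.*

**Proof.** A node $(Q,P)$ of $M_q$ restricts to a node $\sigma_i=(Q_i,P_i)$ in the $i$-th copy of $M$. Put

$$W(Q,P)=\prod_{i=1}^q\min\{9,\mu(\sigma_i)\}.$$

A vertex of one copy is adjacent to all vertices of the other copies, so branching on it changes only one $\sigma_i$. The inequality of Proposition 5.3(a) remains true when the weights are truncated at 9. Hence $W$ at an inner node is at most the sum of $W$ over its children. By Proposition 5.4, every branching tree satisfies

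$$\sum_{\text{leaves}}W\ \ge\ 9^q.\tag{3}$$

Consider a leaf with $W>0$. All its $\sigma_i$ are alive. Let $p$ of them be pentagonal; then $W\le9^p$ by Proposition 5.3(b). If $\sigma_i$ is pentagonal, $M[P_i]$ contains the join of $C_5$ with a clique of order $2-|Q_i|$, because $C_5$ is self-complementary. Otherwise $M[P_i]$ contains a clique of order $4-|Q_i|$. Proposition 2.1 gives

$$|Q|+\chi(M_q[P])\ge4q+p,\qquad |Q|+\overline\vartheta(M_q[P])\ge4q+p(\sqrt5-2).$$

At a $\chi$-closed leaf we get $p=0$, so $W\le1$. At a $\vartheta$-closed leaf we get $p(\sqrt5-2)<1$, so $p\le4$ and $W\le9^4$. Now (3) yields both lower bounds.

Table 6-1 gives a tree of $M$ with nine $\chi$-closed leaves. So $T(M_q)\le9^q$ by Proposition 4.1.

Finally, take $q=\lfloor n/13\rfloor$ and add $n-13q$ isolated vertices to $M_q$. Statements (a) and (b) follow from Propositions 4.3 and 6.1. ∎

In the table, $+v$ means inclusion and $-v$ means exclusion. Each color class is an edge or a vertex of $R$.

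**Table 6-1. The leaves of an optimal tree of $M$**

| Leaf | Path from the root | Size of $Q$ | Coloring of $M[P]$ |
|---|---|---|---|
| 1 | +0, +3 | 2 | {6,7}, {9,10} |
| 2 | +0, −3, +2 | 2 | {4,9}, {6,11} |
| 3 | +0, −3, −2 | 1 | {4,9}, {6,7}, {10,11} |
| 4 | −0, +4, +1 | 2 | {7,8}, {10,11} |
| 5 | −0, +4, −1 | 1 | {2,10}, {6,11}, {7,8} |
| 6 | −0, −4, +2 | 1 | {5,6}, {8,9}, {11,12} |
| 7 | −0, −4, −2, +6 | 1 | {3,8}, {9,10}, {12} |
| 8 | −0, −4, −2, −6, +3 | 1 | {1,9}, {5,10}, {7,12} |
| 9 | −0, −4, −2, −6, −3 | 0 | {1,9}, {5,10}, {7,8}, {11,12} |

Part (b) covers every vertex branching algorithm that discards subproblems only by an upper bound which is at least $\lfloor\overline\vartheta\rfloor$. Fractional coloring is one example. The proposition does not cover algorithms that solve the parts of a join separately, reuse solved subproblems, apply reduction rules, or use bounds that can fall below $\lfloor\overline\vartheta\rfloor$.

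## 7. An upper bound for the best heuristics

Here it is convenient to work in the complement. Put $t(H)=T(\overline H)$. Section 4 translates as follows:

- (U1) $t(H_1\cup H_2)\le t(H_1)\,t(H_2)$ for disjoint graphs;
- (U2) $t(H)\le t(H-v)+t(H-N[v])$;
- (U3) $t(H)\le t(K)$ if $K$ is a spanning subgraph of $H$ with $\alpha(K)=\alpha(H)$.

A graph is *$\alpha$-critical* if deleting any edge increases $\alpha$. Each edge $uv$ then has a *witness*: a set $J$ avoiding $u,v$ such that $J+u$ and $J+v$ are both maximum stable sets. We call a graph *reduced* if it is $\alpha$-critical and has no isolated vertex. We call it a *Hall graph* if $|N(A)|\ge|A|$ for every stable set $A$. The graph with no vertices has both properties.

The next two statements belong to the classical theory of $\alpha$-critical graphs developed by Hajnal, Berge and others; see [9] and [13, Chapter 12]. We prove them in the form needed.

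**Proposition 7.1.** *Let $H$ be reduced and $v\in V(H)$. Then $\alpha(H-v)=\alpha(H)$ and $\alpha(H-N[v])=\alpha(H)-1$. Both $H$ and $H-N[v]$ are Hall graphs. If $H$ is connected and $H\ne K_2$, then $H-v$ is a Hall graph too.*

**Proof.** In any graph, call $A$ an *obstacle* if it is an inclusion-minimal stable set with $|N(A)|<|A|$. An obstacle lies in every maximum stable set $I$. Otherwise $B=A\cap I$ is a proper subset of $A$, and

$$|N(A)\cap I|\le|N(A)|-|N(B)|<|A|-|B|,$$

so $(I\setminus N(A))\cup A$ is a larger stable set.

Witnesses show that each vertex of $H$ lies in one maximum stable set and is avoided by another. This gives the two equalities and shows that $H$ has no obstacle.

Let $A$ be an obstacle of $H-N[v]$. Since $H$ is a Hall graph, some $a\in A$ has a neighbor $u\in N(v)$. A witness of $uv$ is a maximum stable set of $H-N[v]$ which avoids $a$, a contradiction.

Now let $H\neq K_2$ be connected, and let $A$ be an obstacle of $H-v$. Some $a\in A$ is adjacent to $v$. If $a$ has another neighbor $u$, take a witness $J$ of $au$. Then $J+u$ is a maximum stable set of $H-v$ which avoids $a$, a contradiction. So $v$ is the only neighbor of $a$, and $v$ has a neighbor $u\ne a$. For a witness $J$ of $uv$, the set $J+u+a$ is stable and has size $\alpha(H)+1$. This is again a contradiction. ∎

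**Proposition 7.2.** *Every Hall graph $H$ has a reduced spanning subgraph with the same stability number.*

**Proof.** Use induction on the order. Deleting edges gives an $\alpha$-critical spanning subgraph $K$ with $\alpha(K)=\alpha(H)$. Choose $K$ with the fewest isolated vertices, and suppose that $u_0$ is isolated in it.

A maximum stable set $I$ of $H$ is also maximum in $K$. So it contains all isolated vertices of $K$ and one end of each component $K_2$. By Hall's theorem, $H$ has a matching of $I$ into $V(H)\setminus I$.

Let $v_i$ be the vertex matched to $u_i$. As long as $v_i$ lies in a component $K_2$ of $K$, let $u_{i+1}\in I$ be the other end. The step $u_i\mapsto u_{i+1}$ is injective and never gives $u_0$, so the sequence stops at some $v_s$. The component $C$ of $K$ containing $v_s$ is neither $K_1$ nor $K_2$.

By Proposition 7.1 and induction, $C-v_s$ has a reduced spanning subgraph $C'$ with $\alpha(C')=\alpha(C)$. Replace the components

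$$u_0,\ v_0u_1,\ \dots,\ v_{s-1}u_s,\ C\qquad\text{by}\qquad u_0v_0,\ \dots,\ u_sv_s,\ C'.$$

The new spanning subgraph is $\alpha$-critical, has the same stability number, and has fewer isolated vertices. This contradicts the choice of $K$. ∎

The final argument branches on a vertex of maximum degree. Its measure is in the spirit of measure and conquer [6] and of the bottom-up method [2], but it depends on the stability number.

**Proposition 7.3.** *Every graph $G$ of order $n$ satisfies $T(G)\le2^{0.34n}$.*

**Proof.** Define positive numbers by

$$z_3^3=2(z_3+1),\qquad z_4^2=z_3(z_4+1),\qquad z_5^2=z_4(z_5+1).$$

Put $x_j=1+1/z_j$ for $j=3,4,5$, and put $x_6=z_5^{1/5}$, $z_6=x_6^6$. The rounded values are:

| $j$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $z_j$ | 1.7693 | 2.4821 | 3.2466 | 4.1088 |
| $x_j$ | 1.5652 | 1.4029 | 1.3080 | 1.2656 |

The $x_j$ decrease, $x_j\ge1+1/z_j$ for all four $j$, and $z_j=z_{j-1}x_j$ for $j\ge4$. Set

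$$B_j(n,\alpha)=z_j^{\alpha}\,x_j^{\,n-j\alpha}.$$

Since $B_j/B_{j-1}=(x_j/x_{j-1})^{n-(j-1)\alpha}$, for $j\ge 4$ we have

$$B_j(n,\alpha)\ge B_{j-1}(n,\alpha)\quad\text{whenever }n\le(j-1)\alpha.\tag{4}$$

In particular, $B_j(2,1)\ge B_3(2,1)>1$ and $B_j(5,2)\ge B_3(5,2)=2$.

We claim that every Hall graph $H$ of order $n$ and stability number $\alpha$ satisfies $t(H)\le B_j(n,\alpha)$ for all four $j$. Use induction on $n$; the case $n=0$ is trivial. By Proposition 7.2 and (U3) we may assume that $H$ is reduced. Its components are Hall graphs, and $B_j$ is multiplicative over components. So by (U1) we may assume that $H$ is connected.

The Hall condition gives $n\ge2\alpha$, hence $B_j(n,\alpha)\ge1$. This settles complete graphs, paths and even cycles, for which $t=1$. For an odd cycle of length at least five, (U2) gives

$$t(H)\le2\le B_j(5,2)\,B_j(2,1)^{\alpha-2}=B_j(n,\alpha).$$

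In the remaining case $H$ is connected, is not complete, and has maximum degree $d\ge3$. By Brooks' theorem [3] it is $d$-colorable, so $n\le d\alpha$. Take a vertex of degree $d$. For $j\le d$, (U2), Proposition 7.1 and induction give

$$t(H)\le B_j(n-1,\alpha)+B_j(n-d-1,\alpha-1)=B_j(n,\alpha)\,\frac{1+x_j^{\,j-d}/z_j}{x_j}\le B_j(n,\alpha).$$

For $j>d$, (4) gives $B_j(n,\alpha)\ge B_d(n,\alpha)\ge t(H)$. The claim follows.

Finally, take an $\alpha$-critical spanning subgraph of $\overline G$ with the same stability number. It is the disjoint union of a reduced graph and isolated vertices. Since $B_6(n,\alpha)=x_6^n$, the claim together with (U1) and (U3) gives $T(G)\le x_6^n$. It remains to note that $x_6^5=z_5<3.248<2^{1.7}$. ∎

Proposition 7.3 bounds the number of calls only. It does not assert that the required colorings can be found quickly.
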